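# Deployment-Optimal Experiment Planning under Linear Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many times an episodic reinforcement learning agent must deploy new policies before it can return a near-optimal one. For linear MDPs with horizon $H$, it is known that $H$ deployments suffice and that this is essentially optimal. Under the weaker assumption of linear Bellman completeness, the best known sample-efficient methods change their policy $\widetilde O(dH)$ times, where $d$ is the feature dimension. We remove the factor $d$. Our algorithm uses $H$ deployments and $\widetilde O(\mathrm{poly}(d,H)/\varepsilon^2)$ episodes. It needs no explorability assumption, does not look at rewards while exploring, and tolerates a small inherent Bellman error. It follows the experiment planning principle of Pacchiano, Lee and Brunskill: run an uncertainty-maximizing rule on stored contexts, then deploy its choices all at once. To iterate this principle over a horizon, we add a Gaussian mask that keeps the errors of one plan from being amplified by the next.

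## 1 Introduction

In healthcare, education and recommendation, putting a new policy into operation is often more expensive than collecting further data with the current one. This has motivated the study of *deployment complexity* [3, 4], the number of data collection rounds a learner needs when each round is specified in advance and contains polynomially many episodes.

For contextual bandits, one round is enough if unlabeled contexts are available. Zanette et al. [2] showed this for linear rewards, and Pacchiano, Lee and Brunskill [1] showed it for classes of bounded eluder dimension. The observation behind both results is that uncertainty radii do not depend on rewards. A planner can therefore simulate uncertainty-driven exploration offline, and a sampler can execute the resulting policies. The analysis then shows that the sampler's data is as informative as the planner's.

In reinforcement learning, the contexts at step $h$ depend on the actions taken earlier. It is natural to plan one step per deployment, using the states reached in the previous deployment as offline contexts. For linear MDPs [7], step-by-step exploration gives $H$ deployments. Huang et al. [4] and Qiao and Wang [5] proved this under reachability conditions, which Zhang et al. [6] later removed. These works use the fact that in a linear MDP the backup of *every* bounded function is linear. Squared features, bonuses and indicators of poorly explored regions can then all be predicted by regression.

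**Adaptive Learning under Bellman Completeness.** Linear Bellman completeness [8] only asks that the Bellman optimality operator map linear functions to linear functions. This is the property least squares value iteration needs, and it does not make any of the quantities above predictable. Sample-efficient learning remains possible [8]. So does reward-free exploration, with an explorability condition [9] or without one [10]. These algorithms adapt repeatedly within each step. The best bound on adaptivity we know of is $O(dH\log K)$ policy switches over $K$ episodes, due to Qiao, Yin and Wang [11]. The known lower bound for randomized deployments is $\widetilde\Omega(H)$ [4]. This leaves open whether weakening the linear MDP assumption forces the number of deployments to grow with the dimension.

**Contributions.** We show that it does not. In Section 4 we give an algorithm that finds an $\varepsilon$-optimal policy in any linear Bellman complete MDP with $H$ deployments and $\widetilde O(d^9H^{18}/\varepsilon^2)$ episodes. Transitions may be stochastic, and the bound does not depend on the number of states or actions. In Section 5 we show that the same algorithm tolerates inherent Bellman error $\varepsilon^2/\mathrm{poly}(d,H)$, up to logarithmic factors.

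The guarantees are statistical. The planner searches a finite but exponentially large policy class, and we have not optimized the powers of $d$ and $H$.

## 2 Further Related Work

**Gaussian Perturbations.** Golowich and Moitra [12] showed that under Bellman completeness, the mean features of Gaussian-perturbed linear policies evolve linearly. Lemma 4.2(a) is their observation. Their efficient algorithm for few actions [13] builds bonuses from Gaussian vectors in well and poorly explored subspaces. Wu et al. [14] obtain optimism under deterministic dynamics by adding noise in the null space of the data. We also add large noise in a subspace, with the aim of making the features in that subspace insensitive to the policy parameter.

**Batched Learning.** Ruan, Yang and Zhou [15] learn exploration designs from sampled contexts in linear bandits. Zhang et al. [16] obtain near-optimal tabular regret with few batches by redirecting rare transitions to an absorbing state. Such truncation does not preserve Bellman completeness. Our mask takes its place.

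## 3 Problem Definition

An episode starts at a known state $s_1$. At step $h\in[H]$ the learner sees $s_h$, picks $a_h$ from a finite set, and receives a reward with mean $r_h(s_h,a_h)$. The next state is drawn from an unknown transition kernel. The learner knows feature maps $\phi_h(s,a)\in\mathbb R^d$. Write
$$f_h(s,\theta)=\max_a\langle\phi_h(s,a),\theta\rangle,\qquad f_{H+1}=0 .$$

**Assumption 3.1 (Linear Bellman Completeness).** For all $h\in[H]$ and $\theta\in\mathbb R^d$, the function $r_h(s,a)+\mathbb E[f_{h+1}(s_{h+1},\theta)\mid s_h=s,a_h=a]$ is linear in $\phi_h(s,a)$.

**Assumption 3.2 (Boundedness).** The features are bounded, and observed rewards lie in $[0,1]$.

We may assume that the features at each step span $\mathbb R^d$, since passing to their span only lowers the dimension. Taking $\theta=0$ in Assumption 3.1 gives $r_h=\langle\phi_h,w_h\rangle$ for some $w_h$. Subtracting the reward gives, for $h\ge2$, a map $T_h$ such that
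$$\mathbb E[f_h(s_h,\theta)\mid s_{h-1},a_{h-1}]=\langle\phi_{h-1}(s_{h-1},a_{h-1}),T_h(\theta)\rangle .\tag{1}$$

Let $|\theta|_h=\sup_{s,a}|\langle\phi_h(s,a),\theta\rangle|$, and let $\|\cdot\|_h$ be its dual norm. The unit ball of $\|\cdot\|_h$ is the closed convex hull of the vectors $\pm\phi_h(s,a)$. By John's theorem, after a known linear change of coordinates,
$$\|z\|_2\le\|z\|_h\le\sqrt d\,\|z\|_2,\qquad |\theta|_h\le\|\theta\|_2\le\sqrt d\,|\theta|_h .\tag{2}$$
The symbol $\|\cdot\|_2$ always denotes the Euclidean norm. For a policy $\pi$, let $\mu_h^\pi=\mathbb E_\pi[\phi_h(s_h,a_h)]$. We set $\mu_0^\pi=1\in\mathbb R$ and let $\|\cdot\|_0$ be the absolute value.

A *deployment* is a list of possibly randomized policies, together with a number of episodes for each. It is fixed before any of these episodes is run. A policy is *$\varepsilon$-optimal* if its expected total reward is within $\varepsilon$ of the best over all policies. The notation $\widetilde O$ hides factors polylogarithmic in $d,H,1/\varepsilon$ and $1/\delta$.

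## 4 Planning Under Bellman Completeness

Suppose the planner predicts mean features with error $\nu$. The policies it selects are then guaranteed to span the reachable features only up to a multiple of $\nu$. This residual enters the next prediction, so the direct analysis gives an error exponential in $H$. We avoid this by restricting the policy class so that, along the directions we cannot span, the effect of a decision is predicted with error much smaller than $\nu$.

Fix $\varepsilon,\delta\in(0,1)$. For a resolution $\beta$, define
$$m=\lceil4d\log_2(3/\beta)\rceil,\quad \nu=26\sqrt m\,H^2\beta,\quad M=52mH^2,\quad\tau=2M^2\beta,\quad\sigma=\beta/\sqrt d .$$
Note that $2\sqrt m\,\nu=M\beta$. Let $\beta$ be the largest number of the form $2^{-i}$, $i\ge1$, that satisfies
$$4\sqrt d\,H^2M^3\beta\le\varepsilon .\tag{3}$$
Set $n=\lceil32\beta^{-2}(d\log(15/\beta)+\log(30mH^2/\delta))\rceil$. Let $\Theta_h$ be a $\beta$-net of $\{|\theta|_h\le1\}$ in the norm $|\cdot|_h$, containing $0$ and of size at most $(3/\beta)^d$.

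**Definition 4.1 (Masked rule).** Let $V$ be a subspace of $\mathbb R^d$ with orthogonal projection $P_V$. At step $h$, the rule $(\theta,V)$ draws fresh independent vectors $g,g'\sim\mathcal N(0,I)$ and plays an action maximizing
$$\langle\phi_h(s,a),\theta+\xi\rangle,\qquad \xi=\sigma g+MP_Vg' .$$
We write $x_h(s;\theta,V)$ for the expected feature of this action. The rule $(\theta,0)$ uses the zero subspace.

**Lemma 4.2.** *For all $h$, $\theta$ and $V$:*

*(a) There is a matrix $A_h(\theta,V)$ such that $\mu_h^\pi=A_h(\theta,V)\mu_{h-1}^\pi$ whenever $\pi$ uses $(\theta,V)$ at step $h$. It satisfies $\|A_h(\theta,V)z\|_h\le\|z\|_{h-1}$ for all $z$.*

*(b) For every $s$, $\ \langle\theta,x_h(s;\theta,V)\rangle\ge f_h(s,\theta)-\mathbb E f_h(s,\xi)$.*

*(c) For every $s$, $\ \|P_V(x_h(s;\theta,V)-x_h(s;0,V))\|_2\le|\theta|_h/M$.*

The planner chooses one subspace $V_h$ per step. Let $\Pi_h$ be the class of $h$-step policies that use a rule $(\theta_j,V_j)$ with $\theta_j\in\Theta_j$ at each step $j\le h$. The class $\Pi_0$ contains only the empty policy. We call $(0,V_h)$ the *default rule*.

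**Probes.** A *probe* at step $h$ is a pair of policies that follow the same $\pi\in\Pi_{h-1}$ and then use two specified rules. Its *vector* is the difference of their mean features at step $h$. For each $\pi\in\Pi_{h-1}$ and $\theta\in\Theta_h$ there are two probes:
$$\begin{aligned}
\text{spread:}\quad& z_h(\pi,\theta)=\big(A_h(\theta,0)-A_h(-\theta,0)\big)\mu_{h-1}^\pi,\\
\text{increment:}\quad& u_h(\pi,\theta)=\big(A_h(\theta,V_h)-A_h(0,V_h)\big)\mu_{h-1}^\pi .
\end{aligned}$$

**Fitting on Stored Contexts.** Deployment $j$ runs each policy $\rho$ in a list $L_j$ for $2n$ episodes, split into two halves. Let $y$ be a statistic of an episode and $N$ a norm with $N(y)\le1$. On a given half, let $\bar\mu^\rho$ and $\bar y^\rho$ be the empirical means of $\phi_j(s_j,a_j)$ and $y$ under $\rho$. To *fit* $y$ is to choose a matrix
$$\widehat Y\in\arg\min\Big\{\max_{\rho\in L_j}N(Y'\bar\mu^\rho-\bar y^\rho)\ :\ N(Y'z)\le\|z\|_j\text{ for all }z\Big\}.\tag{4}$$

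To plan step $h$, we fit three statistics for each $\theta\in\Theta_h$. They are computed from the states $s_h$ stored in deployment $h-1$.

| Fitted matrix | Statistic $y$ | Norm $N(z)$ | Half |
|---|---|---|---|
| $\widehat S_h(\theta)$ | $x_h(s_h;\theta,0)-x_h(s_h;-\theta,0)$ | $\lVert z\rVert_2/2$ | first |
| $\widehat A_h(\theta)$ | $x_h(s_h;\theta,V_h)$ | $\lVert z\rVert_h$ | second |
| $\widehat B_h(\theta)$ | $x_h(s_h;\theta,V_h)-x_h(s_h;0,V_h)$ | $\max\{\lVert z\rVert_2/2,\ M\lVert P_{V_h}z\rVert_2\}$ | second |

Lemma 4.2(c) gives $N(y)\le1$ in the last row. For $h=1$ no data is needed, and we take each matrix to be the column $y$ evaluated at $s_1$. For $\pi\in\Pi_h$ with parameters $\theta_1,\dots,\theta_h$, the simulated mean feature is $\widehat\mu_h^\pi=\widehat A_h(\theta_h)\cdots\widehat A_1(\theta_1)$, with $\widehat\mu_0^\pi=1$.

Algorithm 1 is the uncertainty-maximizing loop of [1, 2], applied to simulated probes.

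> **Algorithm 1: Select**
>
> 1. Input: finitely many probes with simulated vectors $\widehat z$. Start with $\mathcal D=\emptyset$.
> 2. Define the uncertainty radius $\omega(\widehat z,\mathcal D)=\max\{\langle v,\widehat z\rangle:\ \beta^2\|v\|_2^2+\sum_{\widehat z_i\in\mathcal D}\langle v,\widehat z_i\rangle^2\le1\}$.
> 3. While some probe has radius above $1$, select one of largest radius and add its simulated vector to $\mathcal D$.

> **Algorithm 2: MaskedPlanner, step $h$**
>
> 1. Fit $\widehat S_h(\theta)$ for all $\theta\in\Theta_h$.
> 2. Run Select on the spread probes, with simulated vectors $\widehat S_h(\theta)\widehat\mu_{h-1}^\pi$. Let $\widehat Z_h$ have the selected vectors as columns.
> 3. Let $V_h$ be the span of the eigenvectors of $\widehat Z_h\widehat Z_h^\top$ with eigenvalue at most $\tau^2$.
> 4. Fit $\widehat A_h(\theta)$ and $\widehat B_h(\theta)$ for all $\theta\in\Theta_h$.
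> 5. Run Select afresh on the increment probes, with simulated vectors $\widehat B_h(\theta)\widehat\mu_{h-1}^\pi$.

> **Algorithm 3: Sampler, deployment $h$**
>
> 1. Put in $L_h$ the policy that uses the default rule at steps $1,\dots,h$.
> 2. Add both policies of every probe selected at a step $j\le h$, continued with the default rules at steps $j+1,\dots,h$.
> 3. Run each policy in $L_h$ for $2n$ episodes. Actions after step $h$ are arbitrary.

The *masked planning algorithm* runs Algorithm 2 and then Algorithm 3, for $h=1,\dots,H$.

**Extracting a Policy from Data.** Fit the observed step-$h$ reward on the first half of deployment $h$, with $N$ the absolute value. This gives a row vector $\widehat w_h^\top$. The output is
$$\widehat\pi\in\arg\max_{\pi\in\Pi_H}\sum_{h=1}^H\langle\widehat w_h,\widehat\mu_h^\pi\rangle .\tag{5}$$

**Theorem 4.3.** *Under Assumptions 3.1 and 3.2, the masked planning algorithm uses $H$ deployments, each of at most*
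$$10mHn=\widetilde O(d^9H^{17}/\varepsilon^2)$$
*episodes. With probability at least $1-\delta$, the policy $\widehat\pi$ is $\varepsilon$-optimal. On the same event, for every choice of linear rewards $\langle\phi_h,w_h'\rangle\in[0,1]$ revealed afterwards, using $w_h'$ in place of $\widehat w_h$ in (5) gives an $\varepsilon$-optimal policy for those rewards.*

**Remark 4.4.** Linear MDPs satisfy Assumption 3.1. Already for them, finding a near-optimal policy with $K$ episodes per deployment requires $\Omega(H/\log_d(KH))$ deployments, even with arbitrary randomized policies [4, Theorem B.3]. The count in Theorem 4.3 is therefore optimal among polynomial-sample algorithms, up to this logarithm.

An unknown initial distribution can be handled by prepending a step with a constant feature, which costs one more deployment. If each deployment must be a single mixture policy, as in [4], draw $4n|L_h|$ times uniformly from $L_h$. By a Chernoff bound, a given policy is drawn fewer than $2n$ times with probability at most $e^{-n/2}$.

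### 4.1 Proof Sketch of Theorem 4.3

Each fitted statistic has a true matrix $Y$, with $\mathbb E_\rho[y]=Y\mu_j^\rho$. Let $\mathcal E$ be the event that, for every fit and every policy $\rho$ used in it,
$$\|\bar\mu^\rho-\mu_j^\rho\|_j\le\beta,\qquad N(\bar y^\rho-Y\mu_j^\rho)\le\beta .$$
Lemma A.2 gives $\mathbb P(\mathcal E)\ge1-\delta$.

Let $u_i$ and $z_i$ be the *true* vectors of the increment and spread probes selected at step $h$. We say that step $h$ is *covered* if every increment vector $u$ at that step can be written as
$$u=\sum_ic_iu_i+\sum_ic_i'z_i+r,\qquad\|c\|_2\le1,\quad\|c'\|_2\le1,\quad\|r\|_2\le3\beta .\tag{6}$$

The mean feature of a policy in $\Pi_h$ is that of the default policy plus its increments, each carried forward by default rules. The Sampler carries the selected probes forward in the same way. Coverage therefore yields accurate simulation.

**Lemma 4.5.** *Suppose $\mathcal E$ holds and steps $1,\dots,j$ are covered. Then every fit from deployment $j$ satisfies*
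$$N(\widehat Y\widehat\mu_j^\pi-Y\mu_j^\pi)\le j\nu/H\qquad\text{for all }\pi\in\Pi_j .$$

The next lemma transfers coverage from the planner to the sampler, and plays the role of the data norm comparison in [1]. It starts from errors of order $\nu$ and recovers the much smaller residual $3\beta$. Inside $V_h$, the mask divides the error by $M$. Outside $V_h$, the selected spread probes are large enough to absorb it.

**Lemma 4.6.** *Suppose $\mathcal E$ holds and steps $1,\dots,h-1$ are covered. Then step $h$ is covered, and every spread vector $z$ at step $h$ satisfies $\|P_{V_h}z\|_2\le\tau+\beta+2\nu$.*

By induction, all steps are covered with the same constants. It remains to show that the mask costs little. On average, no choice of action moves the features far along $V_h$, so noise in that subspace does little harm.

**Lemma 4.7.** *Suppose $\mathcal E$ holds. Let $|w|_h\le1$, and let $\theta\in\Theta_h$ satisfy $|\theta-w|_h\le\beta$. Then for every $\pi\in\Pi_{h-1}$,*
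$$\mathbb E_\pi\big[f_h(s_h,w)-\langle w,x_h(s_h;\theta,V_h)\rangle\big]\le3\sqrt d\,M^3\beta .$$

Applying this to the optimal $Q$-functions shows that $\Pi_H$ contains a near-optimal policy. Lemma 4.5 then shows that (5) finds one. Full proofs are in Appendix B.

## 5 Planning With Inherent Bellman Error

We now let Assumption 3.1 hold only approximately. Say that the MDP has *inherent Bellman error* at most $\mathcal I$ if the following hold uniformly over states and actions:

- Each $r_h$ is within $\mathcal I$ of $\langle\phi_h,w_h\rangle$ for some $w_h$ with $|w_h|_h\le1$.
- For each $h\ge2$ and each $\theta$, equation (1) holds up to error $\mathcal I|\theta|_h$ for some $T_h(\theta)$ with $|T_h(\theta)|_{h-1}\le|\theta|_h$.

**Theorem 5.1.** *The conclusions of Theorem 4.3 hold for the same algorithm if Assumption 3.1 is replaced by*
$$\mathcal I\le\frac{\beta^2}{32\,d^{3/2}M^2H}.$$

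The proof is in Appendix C.

## 6 Conclusion

Linear Bellman completeness has the same deployment complexity as the linear MDP assumption, up to the logarithm in the known lower bound. One experiment plan per step suffices, without any explorability condition. The sharp dependence of the sample size on $d$ and $H$ remains open. So do a polynomial-time planner and a suboptimality that scales with $\mathcal I$ rather than $\sqrt{\mathcal I}$.

## References

[1] A. Pacchiano, J. N. Lee, E. Brunskill. Experiment planning with function approximation. NeurIPS 2023.

[2] A. Zanette, K. Dong, J. N. Lee, E. Brunskill. Design of experiments for stochastic contextual linear bandits. NeurIPS 2021.

[3] T. Matsushima, H. Furuta, Y. Matsuo, O. Nachum, S. Gu. Deployment-efficient reinforcement learning via model-based offline optimization. ICLR 2021.

[4] J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: lower bound and optimality. ICLR 2022.

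[5] D. Qiao, Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. ICLR 2023.

[6] Z. Zhang, Y. Chen, J. D. Lee, S. S. Du, L. F. Yang, R. Wang. Deployment efficient reward-free exploration with linear function approximation. NeurIPS 2025.

[7] C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.

[8] A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML 2020.

[9] A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Provably efficient reward-agnostic navigation with linear value iteration. NeurIPS 2020.

[10] J. Chen, A. Modi, A. Krishnamurthy, N. Jiang, A. Agarwal. On the statistical efficiency of reward-free exploration in non-linear RL. NeurIPS 2022.

[11] D. Qiao, M. Yin, Y.-X. Wang. Logarithmic switching cost in reinforcement learning beyond linear MDPs. arXiv preprint, 2023.

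[12] N. Golowich, A. Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. RLC 2024.

[13] N. Golowich, A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. COLT 2024.

[14] R. Wu, A. Sekhari, A. Krishnamurthy, W. Sun. Computationally efficient RL under linear Bellman completeness for deterministic dynamics. ICLR 2025.

[15] Y. Ruan, J. Yang, Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC 2021.

[16] Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS 2022.

[17] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

## Appendix A. Supporting Lemmas

The first lemma is the standard determinant argument (see, for example, [17]).

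**Lemma A.1.** *Each call to Select chooses at most $m$ probes. When it ends, every input vector satisfies $\widehat z=\sum_ic_i\widehat z_i+r_0$ with $\|c\|_2\le1$ and $\|r_0\|_2\le\beta$, where the $\widehat z_i$ are the selected vectors.*

*Proof.* The constraints in (4) give $\|\widehat\mu_j^\pi\|_j\le1$, so all input vectors have Euclidean norm at most $2$. Let $\Lambda=\beta^2I+\sum_i\widehat z_i\widehat z_i^\top$. Then $\omega(\widehat z,\mathcal D)^2=\widehat z^\top\Lambda^{-1}\widehat z$, and each selection at least doubles $\det\Lambda$.

After $kd$ selections, where $k$ need not be an integer, the AM–GM inequality gives
$$2^k\le1+4k/\beta^2\le8\cdot2^{k/2}/\beta^2 .$$
The last step uses $1+k\le2\cdot2^{k/2}$. Hence $k\le4\log_2(3/\beta)$.

At termination, put $v=\Lambda^{-1}\widehat z$, $c_i=\langle\widehat z_i,v\rangle$ and $r_0=\beta^2v$. Then $\widehat z=\sum_ic_i\widehat z_i+r_0$, and $\|c\|_2^2+\|r_0\|_2^2/\beta^2=v^\top\Lambda v\le1$. ∎

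In particular, $|L_h|\le4mH+1\le5mH$.

**Lemma A.2.** *With probability at least $1-\delta$, every empirical mean used in a fit is within $\beta/2$ of its expectation, in the corresponding norm.*

*Proof.* Consider $n$ i.i.d. vectors in the unit ball of a norm, in dimension at most $d$. The dual unit ball has a $1/2$-net of size at most $5^d$. The norm of any vector is at most twice its largest inner product with a net point. By Hoeffding's inequality, the empirical mean deviates by more than $\beta/2$ with probability at most $5^de^{-n\beta^2/32}$.

Apply this conditionally. For a first half, the policies, statistics and norms are determined by earlier deployments. For a second half, they are determined by earlier deployments and the first half. In both cases the episodes of each policy are conditionally i.i.d.

Each policy in each deployment contributes two feature means, one reward mean, and at most $3(3/\beta)^d$ other means. The total is at most $30mH^2(3/\beta)^d$. A union bound and the choice of $n$ finish the proof. ∎

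## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 4.2

The function $f_h(s,\cdot)$ is piecewise linear and $1$-Lipschitz in $|\cdot|_h$. Almost everywhere, its gradient is the feature of any maximizing action. Since $\xi$ has a density, $x_h(s;\theta,V)=\mathbb E\nabla f_h(s,\theta+\xi)$. Gaussian integration by parts, in $g$ and in $g'$ respectively, gives
$$x_h(s;\theta,V)=\frac1\sigma\,\mathbb E[g\,f_h(s,\theta+\xi)],\qquad P_Vx_h(s;\theta,V)=\frac1M\,\mathbb E[P_Vg'\,f_h(s,\theta+\xi)].\tag{7}$$

(a) For $h=1$, take $A_1(\theta,V)=x_1(s_1;\theta,V)$. For $h\ge2$, the map $T_h$ is Lipschitz by (1), so we may define
$$A_h(\theta,V)=\sigma^{-1}\,\mathbb E[g\,T_h(\theta+\xi)^\top].\tag{8}$$
By (1), (7) and Fubini's theorem,
$$\mathbb E[x_h(s_h;\theta,V)\mid s_{h-1}=s,a_{h-1}=a]=A_h(\theta,V)\phi_{h-1}(s,a).$$
Averaging gives the recursion for $\mu_h^\pi$. The left side is an average of step-$h$ features, so its $\|\cdot\|_h$ norm is at most $1$. The unit ball of $\|\cdot\|_{h-1}$ is the closed convex hull of the vectors $\pm\phi_{h-1}(s,a)$, which gives the norm bound.

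(b) Let $a^\star$ maximize $\langle\phi_h(s,\cdot),\theta\rangle$, and let $a$ be the action played. Then
$$\langle\theta,\phi_h(s,a)\rangle\ge\langle\theta+\xi,\phi_h(s,a^\star)\rangle-\langle\xi,\phi_h(s,a)\rangle\ge f_h(s,\theta)+\langle\xi,\phi_h(s,a^\star)\rangle-f_h(s,\xi).$$
Take expectations and use $\mathbb E\xi=0$.

(c) For a Euclidean unit vector $v\in V$, equation (7) gives
$$\langle v,x_h(s;\theta,V)-x_h(s;0,V)\rangle=\frac1M\,\mathbb E\big[\langle v,g'\rangle\,(f_h(s,\theta+\xi)-f_h(s,\xi))\big]\le\frac{|\theta|_h}M.\qquad∎$$

For each fitted statistic we now have $Y\phi_j(s,a)=\mathbb E[y\mid s_j=s,a_j=a]$, and the right side has $N$-norm at most $1$. So the true matrix $Y$ is feasible in (4).

### B.2 Proof of Lemma 4.5

We use induction on $j$. The case $j=0$ refers to the step-1 matrices, which are exact. Let $j\ge1$.

*Error on deployed policies.* On $\mathcal E$, the feasible matrix $Y$ has objective value at most $2\beta$ in (4). Hence so does $\widehat Y$. For $\rho\in L_j$,
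$$N((\widehat Y-Y)\mu_j^\rho)\le N(\widehat Y(\mu_j^\rho-\bar\mu^\rho))+N(\widehat Y\bar\mu^\rho-\bar y^\rho)+N(\bar y^\rho-Y\mu_j^\rho)\le4\beta .\tag{9}$$

*Representation of other policies.* Fix $\pi\in\Pi_j$, and let $u^{(k)}=\mu_k^\pi-A_k(0,V_k)\mu_{k-1}^\pi$. This is an increment vector at step $k$. Put $\Phi_k=A_j(0,V_j)\cdots A_{k+1}(0,V_{k+1})$, with $\Phi_j=I$. If $\rho_0$ is the policy that always uses the default rule, then
$$\mu_j^\pi=\mu_j^{\rho_0}+\sum_{k=1}^j\Phi_ku^{(k)} .$$

Substitute (6) for each $u^{(k)}$. The matrix $\Phi_k$ maps the vector of a probe selected at step $k$ to $\mu_j^\rho-\mu_j^{\rho'}$, where $\rho,\rho'\in L_j$ are the default continuations of its two policies. By (2) and Lemma 4.2(a), it maps the residual in (6) to a vector of $\|\cdot\|_j$ norm at most $3\sqrt d\,\beta$. Since $\sum_i|c_i|$ and $\sum_i|c_i'|$ are at most $\sqrt m$, we obtain
$$\mu_j^\pi=\sum_{\rho\in L_j}b_\rho\mu_j^\rho+R,\qquad\sum_\rho|b_\rho|\le1+4\sqrt m\,H\le5\sqrt m\,H,\qquad\|R\|_j\le3\sqrt d\,H\beta .$$
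Both $Y$ and $\widehat Y$ are feasible in (4), and $m\ge d$. With (9), this gives
$$N((\widehat Y-Y)\mu_j^\pi)\le20\sqrt m\,H\beta+6\sqrt d\,H\beta\le\nu/H .$$

*Propagation.* The induction hypothesis, applied to $\widehat A_j$, gives $\|\widehat\mu_j^\pi-\mu_j^\pi\|_j\le(j-1)\nu/H$. Therefore
$$N(\widehat Y\widehat\mu_j^\pi-Y\mu_j^\pi)\le\|\widehat\mu_j^\pi-\mu_j^\pi\|_j+N((\widehat Y-Y)\mu_j^\pi)\le j\nu/H.\qquad∎$$

### B.3 Proof of Lemma 4.6

Write $P=P_{V_h}$, and use hats for simulated probe vectors. Lemma 4.5 with $j=h-1$, read in the norms of the table, shows that all spread and increment probes at step $h$ satisfy
$$\|\widehat z-z\|_2\le2\nu,\qquad\|\widehat u-u\|_2\le2\nu,\qquad\|P(\widehat u-u)\|_2\le\nu/M .\tag{10}$$

For a spread probe, Lemma A.1 gives $\widehat z=\widehat Z_hc+r_0$. The operator norm of $P\widehat Z_h$ is at most $\tau$, by the definition of $V_h$. Thus $\|Pz\|_2\le\tau+\beta+2\nu$.

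For an increment probe, Lemma A.1 gives $\widehat u=\sum_ic_i\widehat u_i+r_0$ with $\|c\|_2\le1$ and $\|r_0\|_2\le\beta$. Hence
$$u=\sum_ic_iu_i+r_0+e,\qquad e=(u-\widehat u)-\sum_ic_i(u_i-\widehat u_i).$$
We have $1+\sum_i|c_i|\le2\sqrt m$ and $2\sqrt m\,\nu=M\beta$. So (10) gives
$$\|e\|_2\le2M\beta,\qquad\|Pe\|_2\le\beta .$$

The vector $(I-P)e$ lies in the span of the left singular vectors of $\widehat Z_h$ whose singular values exceed $\tau$. It therefore equals $\sum_ic_i'\widehat z_i$ for some $c'$ with $\|c'\|_2\le2M\beta/\tau=1/M$. It follows that
$$u=\sum_ic_iu_i+\sum_ic_i'z_i+r,\qquad r=r_0+Pe+\sum_ic_i'(\widehat z_i-z_i).$$
By (10), the last sum has norm at most $2\nu\sqrt m/M=\beta$. So $\|r\|_2\le3\beta$, which proves (6). ∎

### B.4 Proof of Lemma 4.7

By Lemma 4.6 and induction, all steps are covered, and the bound on spread vectors holds at every step.

Let $v\in V_h$ be a Euclidean unit vector. By (2), some $\theta'\in\Theta_h$ satisfies $|\theta'-v|_h\le\beta$. Let $z=z_h(\pi,\theta')$, and note that $\|z\|_h\le2$. For every $s$ we have $\mathbb Ef_h(s,\sigma g)\le\sigma\sqrt d=\beta$. Lemma 4.2(b), applied to the rules $(\pm\theta',0)$, then gives
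$$\begin{aligned}
\mathbb E_\pi[f_h(s_h,v)+f_h(s_h,-v)]&\le\mathbb E_\pi[f_h(s_h,\theta')+f_h(s_h,-\theta')]+2\beta\\
&\le\langle\theta',z\rangle+4\beta\\
&\le\langle v,z\rangle+6\beta\ \le\ \tau+7\beta+2\nu\ \le\ 2\tau .
\end{aligned}\tag{11}$$

Now let $\xi=\sigma g+MP_{V_h}g'$. The function $f_h(s,\cdot)$ is subadditive and positively homogeneous. The vector $g'$ is symmetric and independent of $s_h$. So (11) yields
$$\mathbb E_\pi\mathbb Ef_h(s_h,\xi)\le\beta+M\tau\,\mathbb E\|P_{V_h}g'\|_2\le\beta+\sqrt d\,M\tau .$$

Apply Lemma 4.2(b) to $(\theta,V_h)$. Replacing $\theta$ by $w$ in the inner product and in $f_h$ costs at most $2\beta$. The quantity in the lemma is therefore at most
$$3\beta+\sqrt d\,M\tau=3\beta+2\sqrt d\,M^3\beta\le3\sqrt d\,M^3\beta.\qquad∎$$

### B.5 Proof of Theorem 4.3

The list $L_h$ depends only on deployments $1,\dots,h-1$. Deployment $h$ has at most $10mHn$ episodes. By (3), $1/\beta=\widetilde O(d^{7/2}H^8/\varepsilon)$, which gives the stated size. The event $\mathcal E$ has probability at least $1-\delta$ by Lemma A.2. We assume it holds.

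Define $w_H^\star=w_H$ and $w_h^\star=w_h+T_{h+1}(w_{h+1}^\star)$. Then $Q_h^\star=\langle\phi_h,w_h^\star\rangle$ and $|w_h^\star|_h\le H$. Let $\pi^\circ\in\Pi_H$ use, at each step $h$, a net point within $\beta$ of $w_h^\star/H$. Write $J(\pi)$ for the expected total reward and $J^\star$ for its optimum. The performance difference identity and Lemma 4.7 give
$$J^\star-J(\pi^\circ)=\sum_{h=1}^H\mathbb E_{\pi^\circ}\big[\max_aQ_h^\star(s_h,a)-Q_h^\star(s_h,a_h)\big]\le3\sqrt d\,H^2M^3\beta .\tag{12}$$

Lemma 4.5, applied to the reward fits, shows that the objective in (5) is within $H\nu$ of $J(\pi)$ for every $\pi\in\Pi_H$. Hence
$$J^\star-J(\widehat\pi)\le3\sqrt d\,H^2M^3\beta+2H\nu\le4\sqrt d\,H^2M^3\beta\le\varepsilon .$$

For rewards revealed afterwards, $|w_h'|_h\le1$, and Lemma 4.5 gives $\|\widehat\mu_h^\pi-\mu_h^\pi\|_h\le\nu$. The objective is again accurate to within $H\nu$. Inequality (12) holds with $w_h'$ in place of $w_h$, so the same conclusion follows. ∎

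## Appendix C. Proof of Theorem 5.1

We construct nominal matrices for which the algebra of Appendix B is exact. The misspecification then appears only as a small bias in the empirical means.

Choose $T_h$ measurably. This is possible because the sets of admissible values are nonempty and compact, with closed graph. For $h\ge2$ and $|\theta|_h\le1$, let $\widetilde A_h(\theta,V)$ be given by (8). If $|v|_h\le1$, then (2) and the Cauchy–Schwarz inequality give
$$\mathbb E\big[|\langle v,g\rangle|\,|\theta+\xi|_h\big]\le\sqrt d\,(1+\beta+M\sqrt d)\le2Md .$$
By (7), for all $s$ and $a$,
$$\big\|\mathbb E[x_h(s_h;\theta,V)\mid s,a]-\widetilde A_h(\theta,V)\phi_{h-1}(s,a)\big\|_h\le\zeta,\qquad\zeta=2d^{3/2}M\mathcal I/\beta .$$
Thus, for each statistic in the table, the corresponding combination of the matrices $\widetilde A_h$ predicts its conditional mean to within $2M\zeta$ in its own norm.

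Set $A_h=\widetilde A_h/(1+2M\zeta)$ for $h\ge2$, and keep $A_1$ exact. These matrices satisfy the norm bound of Lemma 4.2(a), and the resulting matrices $Y$ are feasible in (4). Each has prediction error at most $4M\zeta\le\beta/(4H)$. The same is true of $Y=w_h^\top$ for the reward.

Redefine $\mu_h^\pi$ as the product of the nominal matrices of the rules that $\pi$ uses. By induction on $h$, the actual mean feature is within $h\beta/(4H)$ of $\mu_h^\pi$. So the actual mean of each statistic is within $(H+1)\beta/(4H)\le\beta/2$ of its nominal value. By Lemma A.2, the event $\mathcal E$ holds for the nominal quantities with probability at least $1-\delta$.

The proofs of Lemmas 4.5 and 4.6 use the model only through $\mathcal E$, the matrix recursion and the norm bounds. They therefore apply unchanged to the nominal quantities. Parts (b) and (c) of Lemma 4.2 do not use Assumption 3.1. In (11), the actual spread vector is within Euclidean distance $\beta$ of the nominal one. This changes $7\beta$ to $8\beta$ and preserves the bound $2\tau$. So Lemma 4.7 holds in the actual MDP.

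Define $w_h^\star$ as in Appendix B.5. Then $|w_h^\star|_h\le H-h+1$, and backward induction gives $|Q_h^\star-\langle\phi_h,w_h^\star\rangle|\le H^2\mathcal I$. This adds at most $2H^3\mathcal I\le H^2\beta$ to (12). The objective in (5) is now within $H(\nu+\beta/2)$ of $J(\pi)$, for both observed and revealed rewards. Hence
$$J^\star-J(\widehat\pi)\le3\sqrt d\,H^2M^3\beta+H^2\beta+2H\nu+H\beta\le4\sqrt d\,H^2M^3\beta\le\varepsilon .\qquad∎$$
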